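# Talagrand's inequality for the CIR bridge and the critical explosion speed of its noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cox–Ingersoll–Ross (CIR) bridge is a nonnegative diffusion, pinned at zero by exploding coefficients, that models intraday fish counts. Its known misspecification bounds concern the expected total count. We prove that relative entropy controls the entire path. For positive continuous parameter functions on $[0,1]$, the bridge satisfies Talagrand's quadratic transport inequality in the Hellinger distance between count profiles, with an explicit constant and without any Feller condition. This gives worst-case bounds for all Lipschitz statistics, with a constant that does not depend on the number of independent benchmark days. We also show that the bridge is a borderline case. Let the reversion be $r/(1-t)$, and let the source and noise variance coefficient be proportional to $(1-t)^\alpha$ and $(1-t)^{-\beta}$, where $\alpha\ge0$ and $\beta>\max\{0,1-r\}$. Then the inequality holds if and only if $\alpha+2\beta\le2$. The standard bridge has $(\alpha,\beta)=(0,1)$. On the critical line, the logarithmic Sobolev inequality fails.

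## 1. Introduction

### 1.1 Background

A stochastic differential equation (SDE) fitted to data is rarely exact, and its user needs to know how wrong its predictions can be. Hansen and Sargent [1] measure misspecification by relative entropy. Yoshioka [2] applied their framework to the CIR bridge [3]

$$\mathrm dX_t=\Big(a_t-\frac{r_t}{1-t}X_t\Big)\mathrm dt+\sigma_t\sqrt{\frac{r_t}{1-t}X_t}\,\mathrm dB_t,\qquad X_0=X_1=0, \tag{1}$$

where $a,r,\sigma$ are positive and continuous on $[0,1]$, and $X$ is the unit-time fish count between sunrise and sunset. For constant $r$ and small ambiguity aversion, he obtained the worst cases of $\mathbb E\int_0^1X_t\,\mathrm dt$ from Riccati equations. That calculation relies on the linearity of the statistic. It does not cover the peak count, for example, or the count passing through a fishway of limited capacity.

Talagrand's inequality [4] treats all statistics together by bounding a squared Wasserstein distance by relative entropy. It is equivalent to dimension-free Gaussian concentration [5]. For diffusions, it is usually proved by driving the two models with the same noise [6,7,8], by transforming the equation into a Lipschitz one [9,10], or through a logarithmic Sobolev inequality [11].

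For square-root diffusions, the common-noise argument works when the Feller index, defined in (3), is at least $1/2$. Below $1/2$, the drift of $\sqrt X$ is singular and attractive at zero, and it must be renormalized [12]. The index of (1) tends to zero at sunset for every choice of parameters. To our knowledge, no published path-space Talagrand inequality covers this regime.

### 1.2 Aim and contribution

We ask whether a model close to (1) in relative entropy must generate nearly the same count profiles. There are three results.

First, Talagrand's inequality holds for (1) (**Theorem 1**). It covers every distorted model of finite relative entropy, with no Novikov or smallness condition. It follows from a coupling that controls the mean-square error at each time and exists for any square-root diffusion of the form (2) below.

Second, within a family of power-law coefficients, we determine exactly when the inequality holds (**Theorem 2**). The constant-parameter bridge lies on the boundary. The inequality is lost if its noise explodes at any higher power, or if its source vanishes at any positive power.

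Third, the constant-parameter bridge has no logarithmic Sobolev inequality, and the common-noise coupling fails for it (**Theorem 2** and **Proposition 1**). It is therefore an applied model that separates the Talagrand and logarithmic Sobolev inequalities. The first separating example was constructed by Cattiaux and Guillin [13]. Miclo [14] studied a related degeneration of the logarithmic Sobolev constant for gamma laws of small shape parameter.

The proofs use the excursion decomposition of Pitman and Yor [15]. The passage from dependence on the initial state to a transport inequality follows ideas of Marton [16] and of Djellout, Guillin and Wu [6]. The new ingredients are a mean-square estimate for a coupling that stretches excursion lifetimes, and a multiscale test functional showing that this estimate has the correct order. As in [2], the noise intensity itself is not distorted.

### 1.3 Structure of this paper

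**Section 2** introduces the model and the distance. **Section 3** states the results. **Section 4** derives worst-case bounds for count statistics, and **Section 5** concludes. The proofs are in the **Appendix**.

## 2. Diffusion bridge and its misspecification

### 2.1 Formulation

To vary the explosion speeds, we consider

$$\mathrm dX_t=(a_t-h_tX_t)\,\mathrm dt+\sqrt{v_tX_t}\,\mathrm dB_t,\qquad 0\le t<1,\quad X_0=x_0\ge0, \tag{2}$$

where $a,v>0$ and $h$ are continuous on $[0,1)$. By the Yamada–Watanabe theorem, (2) has a unique strong solution. Its law on $\Omega=C([0,1);[0,\infty))$ is the benchmark $\mathbb P$. The bridge (1) has $x_0=0$, $h_t=r_t/(1-t)$ and $v_t=\sigma_t^2h_t$.

We define the Feller index $\nu_t$ and two related quantities by

$$\nu_t=\frac{2a_t}{v_t},\qquad K_t=\Big(1+\frac{13}{6\min_{s\le t}\nu_s}\Big)^{1/2},\qquad \gamma_t=\frac12\int_0^tv_s\,e^{-\int_s^th}\,\mathrm ds. \tag{3}$$

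The Feller condition is $\nu_t\ge1$. We do not assume it.

### 2.2 Modeling uncertainties

A distorted model is a probability measure $\mathbb Q$ on $\Omega$ with finite relative entropy $R(\mathbb Q)=\mathbb E_{\mathbb Q}[\ln(\mathrm d\mathbb Q/\mathrm d\mathbb P)]$.

Since $X$ spends zero time at zero, $X$ and $B$ generate the same completed filtration. Föllmer's representation [17] therefore gives a predictable process $u$ such that $W=B-\int_0^\cdot u_s\,\mathrm ds$ is a $\mathbb Q$-Brownian motion and

$$R(\mathbb Q)=\frac12\,\mathbb E_{\mathbb Q}\int_0^1u_s^2\,\mathrm ds. \tag{4}$$

Until it reaches zero, the density process is the stochastic exponential of $\int u\,\mathrm dB$.

We compare count profiles by the Hellinger distance $d$, and models by the associated Wasserstein distance:

$$d(x,y)^2=\int_0^1\big(\sqrt{x_t}-\sqrt{y_t}\big)^2\mathrm dt,\qquad \mathcal W(\mathbb P,\mathbb Q)^2=\inf\mathbb E\big[d(X,Y)^2\big].$$

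The infimum is over all couplings of $X\sim\mathbb P$ and $Y\sim\mathbb Q$. Let $C_*\in[0,\infty]$ be the smallest constant such that

$$\mathcal W(\mathbb P,\mathbb Q)^2\le C_*R(\mathbb Q)\quad\text{for every distorted model }\mathbb Q. \tag{5}$$

Talagrand's inequality is the assertion that $C_*<\infty$.

## 3. Upper and lower bounds of the transport constant

### 3.1 Overview

A path of (2) is a sum of independent bursts, or excursions. An increase of the current count can be realized by lengthening the bursts that it generates. For one burst in isolation, this operation has a logarithmically divergent Hellinger cost near the end of the burst. The bursts supplied by the source conceal that end and reduce the cost to order $1/\nu$. The upper bound makes this precise, and the lower bound shows that no other coupling improves the order.

### 3.2 Upper bound

***Theorem 1***

*Let $\mathbb P$ be the law of (2). For every distorted model $\mathbb Q$, there is a single coupling of $X\sim\mathbb P$ and $Y\sim\mathbb Q$ such that, for all $t<1$,*

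$$\big\|\sqrt{X_t}-\sqrt{Y_t}\big\|_{L^2}\le\frac{K_t}{2}\int_0^t\sqrt{v_s}\;e^{-\frac12\int_s^th}\,\|u_s\|_{L^2(\mathbb Q)}\,\mathrm ds. \tag{6}$$

*Moreover,*

$$C_*\le8\sup_{0<t<1}\frac{\gamma_t^2K_t^2}{v_t}. \tag{7}$$

*In particular, $C_*<\infty$ for the CIR bridge (1). If its parameters are constant, then*

$$C_*\le\frac{2\sigma^2}{r}+\frac{13\sigma^4}{6a}. \tag{8}$$

### 3.3 Lower bound and criticality

Call a functional on an $L^2$ space *smooth* if it is bounded and has a bounded Lipschitz gradient. The logarithmic Sobolev inequality for $d$ asserts that, for some $C<\infty$,

$$\mathbb E_{\mathbb P}\Big[\Phi^2\ln\frac{\Phi^2}{\mathbb E_{\mathbb P}\Phi^2}\Big]\le C\,\mathbb E_{\mathbb P}\|\nabla\Phi\|^2 \tag{9}$$

for all smooth $\Phi$ on $L^2(0,1)$, evaluated at $\sqrt X$.

***Theorem 2***

*Let $a,r,\sigma>0$, $\alpha\ge0$ and $\beta>\max\{0,1-r\}$. In (2), take*

$$x_0=0,\qquad a_t=a(1-t)^\alpha,\qquad h_t=\frac r{1-t},\qquad v_t=\frac{r\sigma^2}{(1-t)^\beta}.$$

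*Then*

$$C_*<\infty\iff\alpha+2\beta\le2.$$

*If $\alpha+2\beta=2$, then (9) fails for every $C$, and $C_*\ge c\,\sigma^4/a$, where $c>0$ depends only on $r$ and $\beta$.*

Thus the term $\sigma^4/a$ in (8) is necessary, up to a factor depending on $r$. The next result shows that the coupling suggested by the Girsanov transformation cannot prove Theorem 1.

***Proposition 1***

*For the bridge (1) with constant parameters, there are bounded deterministic distortions $\eta u$, with laws $\mathbb Q_\eta$, that have the following property. If $Y^\eta\sim\mathbb Q_\eta$ and $X\sim\mathbb P$ are driven by the same Brownian motion, then*

$$\mathbb E\big[d(X,Y^\eta)^2\big]\big/R(\mathbb Q_\eta)\to\infty\qquad(\eta\downarrow0).$$

***Remark 1.*** Take $x_0=0$, $a=\delta$, $v=4$, and either $h=0$ or $h=2/(1-t)$. Then $\sqrt X$ is a Bessel process or Bessel bridge of dimension $\delta$. Inequality (7), and (25) with $T=1/3$, show that its Talagrand constant in $L^2(0,1)$ has exact order $1/\delta$ as $\delta\downarrow0$.

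## 4. Application

### 4.1 Target statistics

Consider a season of $N$ days with benchmark $\mathbb P_N=\mathbb P^{\otimes N}$, where $\mathbb P$ is the law of (1). Put $d_N(x,y)^2=\sum_{j=1}^Nd(x^j,y^j)^2$. A distorted model $\mathbb Q$ may introduce arbitrary dependence between days, and $R(\mathbb Q)$ now denotes its entropy relative to $\mathbb P_N$.

***Corollary 1***

*If $\Phi$ is $1$-Lipschitz for $d_N$ and $R(\mathbb Q)\le\kappa$, then its means and standard deviations satisfy*

$$(\mathbb E_{\mathbb Q}\Phi-\mathbb E_{\mathbb P_N}\Phi)^2+(\mathrm{sd}_{\mathbb Q}\Phi-\mathrm{sd}_{\mathbb P_N}\Phi)^2\le C_*\kappa. \tag{10}$$

*For every bounded measurable $\Phi$ and every ambiguity aversion $\psi>0$,*

$$\sup_{\mathbb Q}\Big\{\mathbb E_{\mathbb Q}\Phi-\frac{R(\mathbb Q)}\psi\Big\}\le\mathbb E_{\mathbb P_N}\Big[\sup_y\Big\{\Phi(y)-\frac{d_N(X,y)^2}{C_*\psi}\Big\}\Big]. \tag{11}$$

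*Here $C_*$ is the one-day constant, whatever the value of $N$.*

Inequality (11) bounds the upper-bounding problem of [2], for a general bounded statistic, by an optimization along each benchmark path. Replacing $\Phi$ by $-\Phi$ treats the lower-bounding problem.

By the triangle inequality in $L^2$, (10) applies to the square root of each of the following:

- the count in any prescribed observation windows;
- the largest 10-min count of the season;
- the $k$th largest daily count;
- the capacity-limited count $\sum_j\int_0^1\min\{X^j_t,c\}\,\mathrm dt$.

### 4.2 Results and discussion

The Nagara River parameters used in [2] are $a=0.03673$, $r=0.7100$ and $\sigma=0.7252$. They give $\nu_t\approx0.197(1-t)$, so the index is below $1/2$ throughout the day. Formula (8) gives $C_*<17.8$.

This constant must accommodate the most sensitive statistic, so it is conservative for a particular one. For the expected total count, the Riccati equations of [2] remain the appropriate tool. The statistic used to prove Theorem 2 is a regularized duration of the large bursts. Durations are thus a concrete source of sensitivity when the source $a$ is weak.

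## 5. Conclusion

Relative entropy controls the full count profile of the CIR bridge, although its Feller index degenerates at the terminal time. Among the power-law models considered here, its explosion speed is exactly critical for this property. We have not determined the exact value of $C_*$, and we have not treated the uniform distance or nonlinear benchmark drifts.

## Appendix

We first reduce (2) to a canonical form. Set

$$\phi_t=e^{-\int_0^th},\qquad\tau_t=\int_0^t\frac{v_s}{2\phi_s}\,\mathrm ds,\qquad X_t=\phi_tZ_{\tau_t}.$$

Itô's formula and a time change give

$$\mathrm dZ_t=\nu(t)\,\mathrm dt+\sqrt{2Z_t}\,\mathrm d\tilde B_t,\qquad\nu(\tau_t)=\nu_t. \tag{12}$$

The distortion becomes $\tilde u_{\tau_t}=u_t/\sqrt{\dot\tau_t}$, and relative entropy is unchanged. We write $K(\tau_t)=K_t$. The distance becomes

$$d^2=\int w(t)\big(\sqrt{Z_t}-\sqrt{Z'_t}\big)^2\mathrm dt,\qquad w(\tau_t)=\frac{2\phi_t^2}{v_t},\qquad\tau_t^2w(\tau_t)=\frac{2\gamma_t^2}{v_t}. \tag{13}$$

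Time arguments of $Z$ always refer to the new clock.

We use the following form of the Pitman–Yor decomposition [15]. Let $\mathbf n$ be the $\sigma$-finite measure under which an excursion has lifetime $\zeta$ with density $\zeta^{-2}$ and, given $\zeta$, equals $|b|^2/2$. Here $b$ is a four-dimensional Brownian bridge from $0$ to $0$ of length $\zeta$. Take a Poisson family of excursions whose birth times and shapes have intensity $(z\delta_0(\mathrm ds)+\nu(s)\mathrm ds)\otimes\mathbf n$, and extend each excursion by zero outside its life interval. Their sum has the law of (12) with $Z_0=z$.

The time-dependent version follows from the constant-rate one by comparing finite-dimensional Laplace transforms. Continuity of the sum follows by thinning a constant-rate family. At age $t$, we have

$$\mathbf n(\zeta>t)=\frac1t,\qquad\mathbf n(e_t)=1,\qquad\mathbf n\big(1-\exp(-\lambda e_t)\big)=\frac\lambda{1+\lambda t}. \tag{14}$$

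We also use the exponential and multivariate Mecke formulas for Poisson processes [18].

***Lemma 1***

*There is a jointly measurable family $(Z^x)_{x\ge0}$ such that $Z^x$ has the law of (12) started at $x$ and, for all $x,y,t$,*

$$\big\|\sqrt{Z_t^x}-\sqrt{Z_t^y}\big\|_{L^2}\le K(t)\,\big|\sqrt x-\sqrt y\big|.$$

***Proof of Lemma 1***

***Step 1. Construction***

For a four-dimensional Brownian motion $V$ and $t<\zeta$, put

$$b_t^\zeta=\int_0^t\frac{\zeta-t}{\zeta-s}\,\mathrm dV_s=V_t-(\zeta-t)\int_0^t\frac{V_s}{(\zeta-s)^2}\,\mathrm ds.$$

Put $b_t^\zeta=0$ for $t\ge\zeta$. This is a bridge of length $\zeta$. For fixed $t>0$, the second expression shows that $b_t^\zeta$ is continuous in $\zeta$, and smooth except at $\zeta=t$.

Let $(\theta_i)$ be a Poisson process with intensity $\theta^{-2}\mathrm d\theta$, marked by independent copies of $V$. Let $I$ be an independent solution of (12) started at zero. Define

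$$Z_t^x=I_t+\frac12\sum_i\big|b_t^{i,\,x\theta_i}\big|^2.$$

The lifetimes $x\theta_i$ have intensity $x\zeta^{-2}\mathrm d\zeta$, so $Z^x$ has the required law.

Fix $t>0$ and put $\underline\nu=\min_{[0,t]}\nu$. By (14),

$$\mathbb E\exp(-\lambda I_t)\le(1+\lambda t)^{-\underline\nu}. \tag{15}$$

In particular, $I_t>0$ almost surely. For bounded $x$, only finitely many terms of the sum are nonzero at time $t$. Hence $x\mapsto\sqrt{Z_t^x}$ is continuous and piecewise continuously differentiable.

***Step 2. One excursion***

Let $\zeta>t$, and let a dot denote $\partial_\zeta$. Each coordinate of $b_t^\zeta$ has variance $m=t-t^2/\zeta$, and $\dot m=(1-m/t)^2$. The corresponding coordinate of $\dot b_t^\zeta$ has covariance $\dot m/2$ with it, and has variance

$$\int_0^t\frac{(t-s)^2}{(\zeta-s)^4}\,\mathrm ds=\frac{\dot m^2}{3m}.$$

Therefore $\dot b_t^\zeta$ equals $\frac{\dot m}{2m}b_t^\zeta$ plus an independent centered Gaussian vector with coordinate variance $\dot m^2/(12m)$.

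Write $e_t=|b_t^\zeta|^2/2=mG$, where $G$ is a standard gamma variable of shape 2. Then

$$\mathbb E[\dot e_t\mid G]=\dot mG,\qquad\mathbb E[\dot e_t^2\mid G]=\dot m^2\big(G^2+G/6\big).$$

The substitution $q=(1-m/t)/(1+\lambda m)$ gives

$$\int_0^t\frac{(1-m/t)^j}{(1+\lambda m)^{j+2}}\,\mathrm dm=\frac{t}{(j+1)(1+\lambda t)}.$$

Changing variables from $\zeta$ to $m$, we obtain

$$\int_t^\infty\mathbb E\big[\dot e_t\exp(-\lambda e_t)\big]\frac{\mathrm d\zeta}\zeta=\frac2t\int_0^t\frac{1-m/t}{(1+\lambda m)^3}\,\mathrm dm=\frac1{1+\lambda t} \tag{16}$$

and

$$\int_t^\infty\mathbb E\big[\dot e_t^2\exp(-\lambda e_t)\big]\mathrm d\zeta=\int_0^t\Big(1-\frac mt\Big)^2\Big\{\frac6{(1+\lambda m)^4}+\frac1{3(1+\lambda m)^3}\Big\}\mathrm dm\le\frac{13t}{6(1+\lambda t)}. \tag{17}$$

***Step 3. Summation***

For $x>0$, the derivative $U=\partial_xZ_t^x$ is the Poisson sum of the terms $\zeta\dot e_t/x$. The Mecke formula and (14)–(17) give

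$$x\,\mathbb E\big[U^2\exp(-\lambda Z_t^x)\big]\le(1+\lambda t)^{-\underline\nu}\exp\Big(-\frac{x\lambda}{1+\lambda t}\Big)\Big\{\frac{13t}{6(1+\lambda t)}+\frac{x}{(1+\lambda t)^2}\Big\}.$$

Integrate over $\lambda>0$, discarding the exponential factor in the first term and $(1+\lambda t)^{-\underline\nu}$ in the second. This yields

$$x\,\mathbb E\big[U^2/Z_t^x\big]\le\frac{13}{6\underline\nu}+1=K(t)^2.$$

Thus $\|\partial_x\sqrt{Z_t^x}\|_{L^2}\le K(t)/(2\sqrt x)$. Integration in $x$ and Minkowski's inequality finish the proof. □

***Proof of Theorem 1***

We first construct a coupling such that, for every $t$,

$$\big\|\sqrt{Z_t}-\sqrt{Z'_t}\big\|_{L^2}\le\frac{K(t)}{\sqrt2}\int_0^tg(s)\,\mathrm ds,\qquad g(s)=\|\tilde u_s\|_{L^2(\mathbb Q)}. \tag{18}$$

Bounds of this type pass to limits. Indeed, couplings whose marginals converge are tight, and the left side is lower semicontinuous under weak convergence.

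***Step 1. Distortions supported away from zero***

Suppose that $\tilde u$ is bounded, vanishes after a time $T$ smaller than the horizon, and vanishes whenever $\sqrt Z\le\epsilon$. Divide $[0,T]$ into intervals $[s_i,s_{i+1}]$ of length $\Delta$. Let $\mathbb Q_i$ follow $\mathbb Q$ until $s_i$ and the benchmark dynamics afterwards. The first of these laws is $\mathbb P$, and the last is $\mathbb Q$.

To couple $\mathbb Q_{i+1}$ and $\mathbb Q_i$, run $Z$ under $\mathbb Q$ until $s_{i+1}$. Put $Z'=Z$ until $s_i$, and then let $Z'$ solve (12) with the Brownian motion $\tilde W$ that drives $Z$. By pathwise uniqueness, the two processes agree until the first time in this interval at which $\sqrt Z\ge\epsilon$. Away from zero,

$$\mathrm d\sqrt{Z_t}=\frac{2\nu(t)-1}{4\sqrt{Z_t}}\,\mathrm dt+\frac1{\sqrt2}\big(\tilde u_t\,\mathrm dt+\mathrm d\tilde W_t\big),$$

and $\sqrt{Z'}$ satisfies the same equation without $\tilde u$.

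Suppose that $\Delta$ is small and that $\tilde W$ oscillates by at most $\epsilon/4$ on the interval. After that first time, both square roots then stay above $\epsilon/2$, where the drift is Lipschitz and Gronwall's inequality applies. The complementary event has probability at most $Ce^{-c/\Delta}$, and $Z_t,Z'_t$ have bounded second moments. Therefore

$$\eta_i:=\sup_{s_i\le t\le s_{i+1}}\big\|\sqrt{Z_t}-\sqrt{Z'_t}\big\|_{L^2}\le\frac{e^{C\Delta}}{\sqrt2}\int_{s_i}^{s_{i+1}}g(s)\,\mathrm ds+Ce^{-c/\Delta},$$

with constants independent of $i$ and $\Delta$.

After $s_{i+1}$, continue both processes using Lemma 1 with independent randomness. The resulting error at time $t$ is zero for $t\le s_i$, and is at most $K(t)\eta_i$ otherwise. Glue these couplings along their common marginals. The error between the first and last laws is at most $K(t)\sum_{s_i<t}\eta_i$. Letting $\Delta\to0$ gives (18).

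***Step 2. General distortions***

Suppose next that $\int\tilde u^2\le M$ and that $\tilde u$ vanishes after $T$. Set

$$\tilde u^\epsilon=\tilde u\,\mathbf 1\{\sqrt Z>\epsilon,\ |\tilde u|\le1/\epsilon\}.$$

The corresponding stochastic exponentials have mean one and converge in probability. Hence their laws $\mathbb Q^\epsilon$ converge to $\mathbb Q$ in total variation. Moreover,

$$\int\big|\mathbb E_{\mathbb Q^\epsilon}\tilde u_s^2-\mathbb E_{\mathbb Q}\tilde u_s^2\big|\,\mathrm ds\le M\,|\mathbb Q^\epsilon-\mathbb Q|(\Omega)\to0.$$

Since $|\tilde u^\epsilon|\le|\tilde u|$, (18) follows from Step 1.

For a general $\mathbb Q$, stop the distortion when $\int\tilde u^2$ reaches $M$, or at a deterministic time $T_M$ increasing to the horizon, whichever is first. The stopped law agrees with $\mathbb Q$ up to that stopping time. Its function $g$ is therefore no larger than that of $\mathbb Q$. By (4) and martingale convergence, the stopped laws converge to $\mathbb Q$ in total variation. This proves (18) in general.

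***Step 3. Return to the original clock***

Multiplying (18), taken at time $\tau_t$, by $\sqrt{\phi_t}$ gives (6). By (4), (13) and Hardy's inequality,

$$\mathcal W^2\le\frac12\int w(t)K(t)^2\Big(\int_0^tg\Big)^2\mathrm dt\le2\sup_t\big\{t^2w(t)K(t)^2\big\}\int g^2=8\sup_t\frac{\gamma_t^2K_t^2}{v_t}\,R(\mathbb Q).$$

This is (7). For (1), we have $\gamma_t\le\frac12\max\sigma^2$, $v_t\ge\min(r\sigma^2)$ and

$$v_t\min_{s\le t}\nu_s\ge2(\min a)\,\frac{\min(r\sigma^2)}{\max(r\sigma^2)}.$$

These bounds give $C_*<\infty$, and they give (8) for constant parameters. □

The lower bound rests on the following test functional.

***Lemma 2***

*There are absolute constants $c,C,p_0>0$ with the following property. In (12), let $Z_0=0$, and let $\nu$ be positive, continuous and nonincreasing on $[0,\infty)$. Put $\varepsilon=\nu(1)$ and $p=\int_0^1\nu$. If $p\le p_0$, there is a smooth $\Phi:L^2(2,5)\to[0,1]$ which, evaluated at $\sqrt Z$, satisfies*

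$$\mathbb P(\Phi=1)\ge cp,\qquad\mathbb E\Phi\le\frac14,\qquad\mathbb E\|\nabla\Phi\|^2\le Cp\varepsilon.$$

***Proof of Lemma 2***

All constants in this proof are absolute, and $\varepsilon\le p$. Let $\mu$ be the intensity of the excursions forming $Z$, and let $J_e$ be the life interval of an excursion $e$. The endpoints $t_1<t_2$ of these intervals have intensity $\nu(t_1)(t_2-t_1)^{-2}\mathrm dt_1\mathrm dt_2$.

***Step 1. Definition of the functional***

Put $\ell_k=10^{-k}$, and let $A_kq(t)$ be the average of $q$ over $[t-\ell_k,t+\ell_k]$. Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a path $y$ and $n\ge1$, define

$$q_n=\chi(y^2/\ell_n),\qquad q_{k-1}=q_k\,\chi(8A_kq_k)\quad(k=n,\dots,1),\qquad\Phi_n=\int_3^4q_0.$$

Thus $\Phi_n$ measures the time spent above level $\ell_n$, after isolated short bursts have been removed. Set

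$$\Phi=\frac1L\sum_{n=1}^L\Phi_n,\qquad L=\lfloor c_0/\varepsilon\rfloor.$$

We choose $c_0\le1$ sufficiently small, and then $p_0\le c_0$ sufficiently small.

The functional depends only on the restriction of $y$ to $[2.8,4.2]$. We may therefore use the whole path $y=\sqrt Z$ in the recursion. The chain rule gives

$$\nabla\Phi_n(s)=\frac{2y_s}{\ell_n}\chi'\Big(\frac{y_s^2}{\ell_n}\Big)\lambda_n(s), \tag{19}$$

where $\lambda_0=\mathbf 1_{[3,4]}$ and

$$\lambda_k=\lambda_{k-1}\,\chi(8A_kq_k)+A_k\big[8\lambda_{k-1}q_k\,\chi'(8A_kq_k)\big]. \tag{20}$$

Since $A_k$ maps $L^1$ boundedly to $L^\infty$, these formulas show that $\Phi$ is smooth.

If $Z\ge1$ on $[2,5]$, then $\Phi=1$. Excursions born in $[0,1]$ that exceed $1$ at all ages in $[1,5]$ have intensity at least $cp$. This proves the first assertion. Also,

$$q_k(t)\le q_n(t)\le\sum_e\min\{1,e_t/\ell_n\}. \tag{21}$$

By (14), the mean of the right side for $t\in[3,4]$ is at most

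$$\int_0^t\nu(s)\min\{(t-s)^{-1},\ell_n^{-1}\}\,\mathrm ds\le p+C\varepsilon n\le\frac14.$$

This proves the second assertion.

The gradients (19) are supported on the sets $\{s:\ell_n<Z_s<2\ell_n\}$, which are disjoint for different $n$. It therefore remains to prove

$$\mathbb E\big[\lambda_n(s)^2;\,Z_s\le2\ell_n\big]\le Cp\,\ell_n,\qquad n\le L,\quad s\in[2.8,4.2]. \tag{22}$$

Indeed, (22) gives $\mathbb E\|\nabla\Phi\|^2\le Cp/L\le Cp\varepsilon$. Fix such $n$ and $s$ from now on.

***Step 2. A pathwise bound***

Put $N_k=[s-3\ell_k,s+3\ell_k]$ for $1\le k\le n$. An excursion whose life interval meets $N_k$ is *large at $k$* if $|J_e|\ge\ell_{k+3}$, and *small at $k$* otherwise. Let $\mathcal L_k$ be the event that some excursion is large at $k$. Define

$$f_k(e)=\frac{\mathbf 1\{e\text{ small at }k\}}{\ell_k}\int\min\{1,e_t/\ell_n\}\,\mathrm dt,\qquad S_k=\sum_ef_k(e),$$

$$\Xi_e=\ell_n^{-1}\big|\{t\in J_e:e_t<2\ell_n\}\big|,\qquad\Lambda_k=\sup_{|t-s|\le\ell_k}\lambda_k(t).$$

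We claim that, with $M=1+8\|\chi'\|_\infty$:

1. $\Lambda_k\le M\Lambda_{k-1}$ always holds.
2. If $S_k\le1/40$ and $\mathcal L_k$ fails, then $\Lambda_k=0$.
3. If $S_k\le1/40$, $k<n$, and every excursion large at $k$ satisfies $|J_e|\ge\ell_k$ and $\Xi_e\le2^{n-k-2}$, then $\Lambda_k\le\Lambda_{k-1}$.

Claim 1 follows from (20). In Claim 2, (21) gives $A_kq_k\le1/80$ within distance $2\ell_k$ of $s$, so both terms of (20) vanish.

For Claim 3, let $J$ be an interval with $|J|\ge\ell_j$. On $J$ we have $A_j\mathbf 1_J\ge1/2$, and hence

$$1-q_{j-1}\le1-q_j+\mathbf 1\{A_jq_j<1/4\}\le1-q_j+4A_j[\mathbf 1_J(1-q_j)].$$

Thus $\int_J(1-q_{j-1})\le5\int_J(1-q_j)$. For an excursion as in Claim 3, iteration gives

$$\int_{J_e}(1-q_k)\le5^{n-k}\ell_n\Xi_e\le\ell_k/4.$$

Now let $|t-s|\le2\ell_k$ and $q_k(t)>0$. The integral of $q_{k+1}$ over $[t-\ell_{k+1},t+\ell_{k+1}]$ then exceeds $\ell_k/40$. By (21) and $S_k\le1/40$, this window meets some $J_e$ with $e$ large at $k$. That interval covers a length of at least $0.9\ell_k$ in $[t-\ell_k,t+\ell_k]$. Hence $A_kq_k(t)\ge(0.9-0.25)/2>1/4$, and $\chi'(8A_kq_k(t))=0$. The second term of (20) therefore vanishes within distance $\ell_k$ of $s$, which proves Claim 3.

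A given excursion violates the requirements of Claim 3 for at most $3+\log_2(1+4\Xi_e)$ values of $k$. Put

$$\omega(e)=M^{6+2\log_2(1+4\Xi_e)}$$

if $e_s\le2\ell_n$ and $e$ is large at some $k$. Put $\omega(e)=1$ otherwise. With $\theta=80\ln(1/\varepsilon)$, the three claims imply, on $\{Z_s\le2\ell_n\}$,

$$\lambda_n(s)^2\le M^2\prod_e\omega(e)\prod_{k=1}^n\Big(\mathbf 1_{\mathcal L_k}+M^2\exp\big(\theta(S_k-\tfrac1{40})\big)\Big). \tag{23}$$

***Step 3. Large excursions***

Define the class of $e$ by $i(e)=\min\{i\ge1:|J_e|\ge\ell_{i+3}\}$. For $i\le m\le n$, let $E_{i,m}$ be the set of excursions of class $i$ that are large at $m$ and satisfy $e_s\le2\ell_n$. Put $\varepsilon_1=p$, and $\varepsilon_i=\varepsilon$ for $i\ge2$. We show that

$$\int_{E_{i,m}}\omega^2\,\mathrm d\mu\le C\varepsilon_i\,10^{i-m}. \tag{24}$$

Given $J_e$, every moment of $\Xi_e$ is bounded by an absolute constant. Indeed, each half of a four-dimensional Brownian bridge, read from its endpoint, has density at most 4 relative to Brownian motion. The total time that this transient motion spends in a ball has all moments, and Brownian scaling applies.

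Let $\delta_e$ be the distance from $s$ to the nearer endpoint of $J_e$. Integrating the endpoint intensity gives

$$\mu\big(i(e)=i,\ \delta_e\le z\big)\le C\varepsilon_iz/\ell_i,\qquad z\le1.$$

Here, births before time 1 contribute only to class 1.

If $e\in E_{i,m}$ and $s\notin J_e$, then $\delta_e\le3\ell_m$, which gives the required bound for these excursions.

If $s\in J_e$, then, given $J_e$, the value $e_s$ is gamma distributed with shape 2 and scale at least $\delta_e/2$. Hölder's inequality gives

$$\mathbb E\big[\omega(e)^2;\,e_s\le2\ell_n\mid J_e\big]\le C\min\{1,\ell_n/\delta_e\}^{3/2}.$$

Summing over dyadic ranges of $\delta_e\le1$ gives a contribution of at most $C\varepsilon_i\ell_n/\ell_i$. Intervals containing $s$ with $\delta_e>1$ have class 1 and intensity at most $Cp$, so they contribute at most $Cp\ell_n^{3/2}$. This proves (24).

Since $\omega=1$ outside $\bigcup_iE_{i,i}$, the exponential formula also gives

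$$\mathbb E\prod_e\omega(e)^2\le\exp\big(C(p+n\varepsilon)\big)\le C.$$

***Step 4. Small excursions***

Excursions small at $k$ are born in an interval of length at most $7\ell_k$, on which $\nu\le\varepsilon$. Using (14) for the first bound, and $f_k\le|J_e|/\ell_k$ for the second, we find

$$\int f_k\,\mathrm d\mu\le7\varepsilon\int_0^1\min\{t^{-1},\ell_n^{-1}\}\,\mathrm dt\le C\varepsilon n,\qquad\int f_k^2\,\mathrm d\mu\le C\varepsilon.$$

For $D\subset\{1,\dots,n\}$, put $f=\sum_{k\in D}f_k$. For each excursion, the nonzero terms belong to a geometric progression of ratio 10. Hence $f\le1/500$ and $f^2\le2\sum_{k\in D}f_k^2$. The inequality $\exp(z)-1\le z+z^2\exp(z)$, for $z\ge0$, now yields

$$\ln\mathbb E\exp\Big(2\theta\sum_{k\in D}S_k\Big)\le C|D|\big(\theta\varepsilon n+\theta^2\varepsilon^{2/3}\big)\le\frac{\theta|D|}{50},$$

by the choice of $c_0$ and $p_0$. By Step 3 and the Cauchy–Schwarz inequality,

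$$\mathbb E\Big[\prod_e\omega(e)\,\exp\Big(\theta\sum_{k\in D}S_k\Big)\Big]\le C\exp\big(\theta|D|/100\big).$$

***Step 5. Summation over scales***

Expand the last product in (23), and let $D$ be the set of indices at which the second term is selected. A nonzero term requires $\mathcal L_k$ for every $k\notin D$.

Take the largest $m\notin D$, and choose an excursion large at $m$. It belongs to $E_{i,m}$ for some $i\le m$. Repeat with the indices below $i$. This produces disjoint blocks $[i,m]$ that cover the complement of $D$, with one excursion of $E_{i,m}$ for each block.

The chosen excursions have distinct classes. Their combined contribution to any $S_k$ is therefore at most $\sum_{i>k}\ell_{i+2}/\ell_k<1/500$.

Fix $D$ and the blocks, and apply the Mecke formula to the chosen excursions. We have

$$\exp\Big(\theta\big(\tfrac1{500}+\tfrac1{100}-\tfrac1{40}\big)\Big)\le\varepsilon.$$

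By (24) and Step 4, the contribution of this choice to (22) is thus at most

$$C(M^2\varepsilon)^{|D|}\prod_{\text{blocks }[i,m]}C\varepsilon_i10^{i-m}.$$

Now fix the blocks and sum over $D$. Indices inside the blocks contribute a factor of at most $(1+M^2\varepsilon)^n\le C$. Each index outside them must belong to $D$, and can be counted as a block of length one after enlarging $C$.

We are left with partitions of $\{1,\dots,n\}$ into $j$ consecutive blocks. The first block carries the factor $p$, and the others carry $\varepsilon$. The total is at most

$$C\sum_{j=1}^n\binom{n-1}{j-1}p\,(C\varepsilon)^{j-1}10^{j-n}\le Cp\,\ell_n(1+C\varepsilon)^n\le Cp\,\ell_n.$$

This proves (22). □

***Proof of Theorem 2***

***Step 1. Sufficiency***

Put $\rho=\beta+r-1>0$. Then

$$\tau_t=\frac{r\sigma^2}{2\rho}\big((1-t)^{-\rho}-1\big),\qquad\gamma_t\sim\frac{r\sigma^2}{2\rho}(1-t)^{1-\beta}\quad(t\to1).$$

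The index $\nu_t$ decreases to zero, so (7) becomes

$$C_*\le8\sup_t\gamma_t^2\Big(\frac1{v_t}+\frac{13}{12a_t}\Big).$$

The two terms have orders $(1-t)^{2-\beta}$ and $(1-t)^{2-2\beta-\alpha}$. Both are bounded when $\alpha+2\beta\le2$.

***Step 2. Necessity***

We recall the standard linearization of (5) [11]. For a smooth $\Phi$, take $\mathrm d\mathbb Q=(1+\eta(\Phi-\mathbb E\Phi))\,\mathrm d\mathbb P$. Then $R(\mathbb Q)=\frac12\eta^2\operatorname{Var}\Phi+o(\eta^2)$. Taylor's formula along nearly optimal couplings gives

$$\eta\operatorname{Var}\Phi\le\big(\mathbb E\|\nabla\Phi\|^2\big)^{1/2}\mathcal W+O(\mathcal W^2).$$

If $C_*<\infty$, letting $\eta\downarrow0$ yields the Poincaré inequality $\operatorname{Var}\Phi\le\frac12C_*\mathbb E\|\nabla\Phi\|^2$.

The process $(Z_{Ts}/T)_{s\ge0}$ solves (12) with index $\nu(Ts)$. Since $p_T=T^{-1}\int_0^T\nu\to0$, Lemma 2 applies to it for large $T$. Denote the resulting functional of $\sqrt X$ by $\Phi_T$. Since $w$ is nonincreasing, (13) gives

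$$\operatorname{Var}\Phi_T\ge cp_T,\qquad\mathbb E\|\nabla\Phi_T\|^2\le\frac{Cp_T\,\nu(T)}{T^2w(5T)}.$$

Consequently,

$$C_*\ge c\,\frac{T^2w(5T)}{\nu(T)}. \tag{25}$$

As $T=\tau_t\to\infty$,

$$\frac{w(5T)}{w(T)}\to5^{-(2r+\beta)/\rho},\qquad\frac{T^2w(T)}{\nu(T)}=\frac{\gamma_t^2}{a_t}\sim\frac{r^2\sigma^4}{4\rho^2a}(1-t)^{2-2\beta-\alpha}.$$

Hence $C_*=\infty$ when $\alpha+2\beta>2$, and $C_*\ge c(r,\beta)\sigma^4/a$ in the case of equality.

***Step 3. Failure of the logarithmic Sobolev inequality***

Let $\alpha+2\beta=2$. Constants may now depend on the parameters, but not on $T$. Step 2 gives $\mathbb E\|\nabla\Phi_T\|^2\le Cp_T$. Since $\mathbb E\Phi_T\le1/4$, the Poincaré and Chebyshev inequalities give $\mathbb P(\Phi_T>1/2)\le Cp_T$.

The smooth functional $G=\chi(2\Phi_T)$ therefore satisfies

$$\mathbb EG^2\ge cp_T,\qquad\mathbb P(G\ne0)\le Cp_T,\qquad\mathbb E\|\nabla G\|^2\le Cp_T.$$

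By Jensen's inequality, the left side of (9) for $G$ is at least $\mathbb EG^2\ln(1/\mathbb P(G\ne0))$. For large $T$, this is at least $cp_T\ln(1/(Cp_T))$. Since $p_T\to0$, (9) fails. □

***Proof of Proposition 1***

Choose $s_0>0$ with $\nu(s_0)<\sqrt2-1$, and put $s_1=s_0+1$. Take $\tilde u=\eta\mathbf 1_{[s_0,s_1]}$, so that $R(\mathbb Q_\eta)=\eta^2/2$.

Let $\varrho=\sqrt{2Z}$ for the benchmark, and let $\varrho^\eta$ be its distorted counterpart. Away from zero, $\varrho$ has drift $(\nu-\frac12)/\varrho$ and unit additive noise. Fix $t>s_1$. On the event that $\varrho>0$ throughout $[s_0,t]$, the equations can be solved and differentiated pathwise, which gives

$$\partial_\eta\varrho_t^\eta\big|_{\eta=0}=\int_{s_0}^{s_1}\exp\Big(\int_s^t\frac{1/2-\nu}{\varrho^2}\Big)\mathrm ds\ge\exp\Big(\int_{s_1}^t\frac{1/2-\nu}{\varrho^2}\Big).$$

The process avoids zero on $[s_0,s_1]$ with positive probability. Condition on such a path up to $s_1$, and change measure to a two-dimensional Bessel process. By Girsanov's theorem, the second moment of the right side, restricted to paths that continue to avoid zero, equals

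$$\mathbb E^{(2)}\exp\Big(\int_{s_1}^t(\nu-1)\,\mathrm d\ln\varrho+\frac12\int_{s_1}^t\frac{1-2\nu-\nu^2}{\varrho^2}\,\mathrm ds\Big).$$

The first integral is integrable, by integration by parts and because $\nu$ is continuously differentiable. In the second, $1-2\nu-\nu^2$ is bounded below by a positive constant, and $\mathbb E^{(2)}\varrho_s^{-2}=\infty$ for $s>s_1$. Since $\exp(z)\ge z$, the displayed expectation is infinite. Fatou's lemma and (13) now give $\eta^{-2}\,\mathbb E\,d(X,Y^\eta)^2\to\infty$. □

***Proof of Corollary 1***

Inequality (5) passes to product measures, with the sum of the costs and the same constant [4,19]. Hence there is a coupling with $\mathbb E\,d_N(X,Y)^2\le C_*R(\mathbb Q)$.

A Lipschitz $\Phi$ is square integrable because $\mathbb E_{\mathbb P}\int_0^1X_t\,\mathrm dt<\infty$. The left side of (10) is at most $\mathbb E(\Phi(X)-\Phi(Y))^2$, which proves (10). The same coupling gives

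$$\mathbb E_{\mathbb Q}\Phi-\frac{R(\mathbb Q)}\psi\le\mathbb E\Big[\Phi(Y)-\frac{d_N(X,Y)^2}{C_*\psi}\Big],$$

and (11) follows. □

## References

[1] L. P. Hansen, T. J. Sargent. Robust control and model uncertainty. *Amer. Econ. Rev.* 91 (2001), 60–66.

[2] H. Yoshioka. Diffusion bridge with misspecification: theory construction and application to high-resolution fish count data. arXiv preprint, December 2025.

[3] H. Yoshioka. CIR bridge for modeling of fish migration on sub-hourly scale. arXiv:2506.07094.

[4] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6 (1996), 587–600.

[5] N. Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. *Ann. Probab.* 37 (2009), 2480–2498.

[6] H. Djellout, A. Guillin, L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.* 32 (2004), 2702–2732.

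[7] S. Pal. Concentration for multidimensional diffusions and their boundary local times. *Probab. Theory Related Fields* 154 (2012), 225–254.

[8] S. Pal, A. Sarantsev. A note on transportation cost inequalities for diffusions with reflections. arXiv:1808.02164.

[9] D. Bartl, L. Tangpi. Functional inequalities for forward and backward diffusions. arXiv:1910.00504.

[10] K. Bahlali, S. Mouchtabih, L. Tangpi. Quadratic transportation inequalities for SDEs with measurable drift. arXiv:2003.03995.

[11] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173 (2000), 361–400.

[12] Y. Mishura, A. Pilipenko, A. Yurchenko-Tytarenko. Low-dimensional Cox-Ingersoll-Ross process. arXiv:2303.12911.

[13] P. Cattiaux, A. Guillin. On quadratic transportation cost inequalities. *J. Math. Pures Appl.* 86 (2006).

[14] L. Miclo. Sur l'inégalité de Sobolev logarithmique des opérateurs de Laguerre à petit paramètre. *Séminaire de Probabilités XXXVI*, Springer, 2003.

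[15] J. Pitman, M. Yor. A decomposition of Bessel bridges. *Z. Wahrsch. Verw. Gebiete* 59 (1982), 425–457.

[16] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24 (1996), 857–866.

[17] H. Föllmer. Time reversal on Wiener space. *Lecture Notes in Math.* 1158, Springer, 1986, 119–129.

[18] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[19] N. Gozlan, C. Léonard. Transport inequalities. A survey. *Markov Process. Related Fields* 16 (2010), 635–736.
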